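# SELF-CONCORDANT HOMOGENEOUS PROGRAMMING WITH SUBLINEAR DEPENDENCE ON THE COMPATIBILITY PARAMETER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $\phi$ be a convex homogeneous function of degree $p\ge1$ that is $\beta$-compatible with a $\theta$-normal barrier for a cone $K$. Kalantari attached four problems to $\phi$: *homogeneous programming* (HP), the *scaling problem* (SP), the *homogeneous scaling problem* (HSP), and the *algebraic scaling problem* (ASP). His Path-Following Complexity Theorem solves their $\epsilon$-approximate versions in $(1+\beta)\sqrt\theta$ Newton iterations, up to a logarithmic factor, if $p>1$ and the operator-cone is bounded. Without these two assumptions, we lower the count to $(1+\beta)^{2/3}\sqrt\theta$ over every cone. Over the nonnegative orthant of $\Re^n$, with the logarithmic barrier, any subspace constraint, and $\beta\le n$, we lower it to $\sqrt{(1+\beta)n}$. Both bounds hold up to logarithmic factors, including two powers of $\ln(1/\epsilon)$ in place of one. For $C\ln^2n\le\beta\le n$ we prove lower bounds for all deterministic algorithms that access $\phi$ locally. They show that the orthant bound is optimal up to logarithmic factors, and that the exponent $2/3$ is optimal over the second-order cone. We also show that the Uniform Scaling Duality holds with the sharp constant $1$, in place of $1/(1+\beta)$, for every smooth convex homogeneous $\phi$.

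**Key words.** homogeneous programming, scaling dualities, self-concordance, compatibility, level methods, volumetric barrier, oracle complexity

**AMS subject classifications.** 90C25, 90C51, 90C60, 68Q25

## 1. Introduction

This paper concerns the complexity of four conic problems defined by Kalantari [8]. HP asks for a nontrivial point of a cone, lying in a given subspace, at which a homogeneous function $\phi$ is nonpositive. SP and HSP ask for minimizers of a logarithmic and a homogeneous potential. ASP asks for a solution of the scaling equation, which generalizes the diagonal matrix scaling equation $DQDe=e$. For convex $\phi$, the scaling dualities of [8] say that HP is solvable exactly when the other three problems are not.

The principal algorithmic result of [8], Theorem 10.4, assumes that $\phi$ is $\beta$-compatible with a $\theta$-normal barrier. It solves all four problems with a number of Newton iterations proportional to $(1+\beta)\sqrt\theta$. This factor comes from the theory of Nesterov and Nemirovskii [15]. Each time the accuracy is doubled, the central path travels a distance of order at most $\sqrt\theta$ in the barrier metric, and it is followed in steps of length $1/(1+\beta)$.

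We show that the linear dependence on $\beta$ can be improved over every cone, and we determine the correct dependence over the orthant. Up to logarithmic factors, the four problems can be solved in

$$(1+\beta)^{2/3}\sqrt\theta\quad\text{iterations in general,}\qquad \sqrt{(1+\beta)n}\quad\text{iterations over }\Re^n_+\ \ (\beta\le n).$$

The algorithms are deterministic. They cover the degree $p=1$ and make no assumption on the operator-cone. For $C\ln^2n\le\beta\le n$, no deterministic algorithm with local access to $\phi$ can improve the second bound by more than logarithmic factors, whatever it computes between queries.

Our bounds contain more logarithmic factors than those of [8]. The iteration count therefore improves once $\beta$ exceeds a fixed power of these logarithms. For bounded $\beta$, the gain is only in the hypotheses.

In § 2 we discuss earlier work. In § 3 we give the definitions and summarize the remaining sections.

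## 2. History and significance over the nonnegative orthant

**2.1. Known bounds.** Let $K=\Re^n_+$ with the logarithmic barrier, so that $\theta=n$. The case $\beta=0$ contains linear programming and positive semidefinite matrix scaling, which Khachiyan and Kalantari [9] solved in about $\sqrt n$ iterations. At the other extreme, Vaidya's cutting plane method [17] handles any convex function in about $n$ iterations of comparable cost. Omitting logarithmic factors, the bounds are as follows.

| Method | Iterations | At $\beta=\sqrt n$ |
|---|---|---|
| Path-following [15], [8] | $(1+\beta)\sqrt n$ | $n$ |
| Cutting planes [17] | $n$ | $n$ |
| Theorem 8.1, general cone | $(1+\beta)^{2/3}\sqrt n$ | $n^{5/6}$ |
| Theorem 8.1, orthant, $\beta\le n$ | $\sqrt{(1+\beta)n}$ | $n^{3/4}$ |
| Deterministic lower bound, $C\ln^2n\le\beta\le n$ | $\sqrt{\beta n}$ | $n^{3/4}$ |

Under the earlier bounds, compatibility stops being useful at $\beta=\sqrt n$. The actual threshold is $\beta=n$, up to logarithmic factors.

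**2.2. Origins of the methods.** Tran-Dinh, Kyrillidis, and Cevher [16] showed that about $\sqrt\theta$ updates of the path parameter suffice for any convex objective, if a nonlinear proximal subproblem is solved at each update. Building on Monteiro and Svaiter [13], Carmon et al. [5] obtained the exponent $2/3$ for functions whose Hessian is stable in a fixed Euclidean norm. They also proved it optimal for a ball optimization oracle. Doikov [6] gave a simpler Newton scheme with the same exponent. Our bound for general cones combines these two lines of ideas.

The orthant bound requires a different mechanism. Bullins, Guzmán, Martínez-Rubio, and Molina [4] recently showed that a convex function with bounded Euclidean subgradients can be minimized over an $\ell_1$-ball at a rate of nearly $1/T$ in $T$ queries. Loginov et al. [12] treat such mismatched geometries by an accelerated level method driven by Steiner points. From these papers we take the idea that a suitable center of the localization set admits few deep Euclidean cuts in $\ell_1$ geometry. Level methods are due to Lemaréchal, Nemirovskii, and Nesterov [11], and their acceleration to Lan [10].

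We add two ingredients. First, the volumetric center of an enlarged simplex has the required property, at a constant amortized number of Newton steps per cut. Second, a sequence of diagonal scalings reduces any compatible objective to this fixed geometry.

The lower bounds use the resisting oracle of Nemirovskii and Yudin [14], with staggered offsets as in Guzmán and Nemirovski [7]. The new element is a nested smoothing that produces homogeneous compatible functions.

## 3. Mathematical preliminaries

**3.1. Barriers and compatibility.** Let $B$ be a nondegenerate $\nu$-self-concordant barrier, $\nu\ge1$, for a relatively open convex set $Q$. Write $\|h\|_x=(D^2B(x)[h,h])^{1/2}$. For $x,y\in Q$ and $s=\|y-x\|_x$ we use the following standard facts [15, Chapter 2].

- **(B1)** The open unit ball of $\|\cdot\|_x$ about $x$ lies in $Q$. If $s<1$, then $\|h\|_y\le\|h\|_x/(1-s)$.
- **(B2)** $B(y)-B(x)-\langle\nabla B(x),y-x\rangle$ is at least $s-\ln(1+s)$. If $s<1$, it is at most $-s-\ln(1-s)$.
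- **(B3)** $|\langle\nabla B(x),h\rangle|\le\sqrt\nu\|h\|_x$ and $\langle\nabla B(x),y-x\rangle\le\nu$.

DEFINITION 3.1. *A convex $C^3$ function $\Psi$ on $Q$ is $\beta$-compatible with $B$ if, for all $x\in Q$ and all directions $h$,*
$$|D^3\Psi(x)[h,h,h]|\le\beta\,\|h\|_x\,D^2\Psi(x)[h,h].$$

Our $\beta$ is $3\sqrt3$ times that of [8], [15]. This does not affect any order of magnitude.

**3.2. HP, SP, HSP, and ASP.** Let $K$ be a pointed closed convex cone with interior $K^\circ$ in a Euclidean space $E$. Let $W$ be a subspace meeting $K^\circ$, and write $x>0$ for $x\in W\cap K^\circ$. A point $x^0>0$ of norm one is given.

Let $F$ be a $\theta$-normal barrier, that is, a $\theta$-self-concordant barrier for $K^\circ$ with $F(tx)=F(x)-\theta\ln t$. For $d\in K^\circ$ and $x\in K$ it satisfies [15, § 2.3]
$$\nabla F(td)=\nabla F(d)/t,\qquad\langle\nabla F(d),d\rangle=-\theta,\qquad\|x\|_d\le-\langle\nabla F(d),x\rangle.\tag{3.1}$$

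The function $\phi$ is continuous on $W\cap K$, of class $C^3$ on $W\cap K^\circ$, and homogeneous of degree $p>0$. Set
$$\mu=\min\{\phi(x):x\in W\cap K,\ \|x\|=1\},\qquad\psi=\phi+F,\qquad X=\phi\,e^{pF/\theta}.$$
Let $\psi^*$ and $X^*$ be the infima over $x>0$. With the scaling operator $\nabla^2F(d)^{-1/2}$, the residual $\|P_d\nabla\psi_d(e_d)\|$ of the scaling equation in [8] equals
$$\operatorname{res}(d)=\max\{\langle\nabla\psi(d),h\rangle:h\in W,\ \|h\|_d\le1\}.$$

DEFINITION 3.2. *A point $d>0$ solves $\epsilon$-HP if $\phi(d/\|d\|)\le\epsilon$. When $\mu>0$, it solves $\epsilon$-SP if $\psi(d)-\psi^*\le\epsilon$, $\epsilon$-HSP if $X(d)/X^*\le e^\epsilon$, and $\epsilon$-ASP if $\operatorname{res}(d)<\epsilon$.*

A convex $\phi$ of degree $p<1$ is nonpositive, so only $p\ge1$ is of algorithmic interest.

PROPOSITION 3.3. ([8, Theorems 4.2 and 8.1, Corollary 9.2]) *If $\phi$ is convex and $\mu>0$, then $\psi$ has a minimizer $d^*>0$, and for all $x>0$,*
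$$\|d^*\|\le\Big(\frac\theta{p\mu}\Big)^{1/p},\qquad\frac\theta p\ln\frac{X(x)}{X^*}\le\psi(x)-\psi^*.$$

**3.3. Newton's method and the volumetric method.** We work in exact real arithmetic. A *Newton iteration* consists of $O(1)$ evaluations of the objective, the barrier, and their first two derivatives, together with $O(1)$ products and inversions of matrices of order $O(\dim E)$. The auxiliary matrix computations of our algorithms are included in the count.

PROPOSITION 3.4. ([15, § 2.2], [2, § 9.6]) *Let $f$ be $C^3$ with positive definite Hessian on an open convex set, and let $|D^3f[h,h,h]|\le r^{-1}(D^2f[h,h])^{3/2}$. Suppose that $\{f\le f(w)\}$ is compact and $f(w)-\min f\le5r^2$. For $0<\zeta\le r^2/2$, the damped Newton method started at $w$ reaches a value at most $\min f+\zeta$ in $O(\ln(r^2/\zeta))$ iterations.*

The *volumetric barrier* of a polytope $\{u:\langle a_j,u\rangle\le b_j\}$ is
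$$V(u)=\frac12\ln\det\sum_j\frac{a_ja_j^T}{(b_j-\langle a_j,u\rangle)^2}.$$
The volumetric cutting plane method presents query points $u^1,u^2,\dots$ and receives a nonzero vector $g_j$ at each $u^j$.

THEOREM 3.5. (Vaidya's Theorem [17], [1]; see also [3, § 2.3]) *There are absolute constants $c\in(0,1]$ and $C_0$ with the following property. Start the method at the centroid $\bar u$ of a full-dimensional simplex in a Euclidean space $H$, with volumetric barrier $V_0$. After receiving $k$ vectors it has made $O(k)$ Newton steps, each involving $O(\dim H)$ constraints. Its current polytope is defined by some facets of the simplex and some inequalities $\langle g_j,u-u^j\rangle\le b_j$ with $j\le k$ and $b_j\ge0$. Throughout the interior of this polytope, its volumetric barrier satisfies*
$$V_k(u)\ge V_0(\bar u)+ck-C_0.$$

This is the potential estimate in the convergence proof of the method. An added constraint raises $\min V$ by at least a constant, and a deleted one lowers it by at most a smaller constant. Deletions cannot outnumber additions, because the polytope stays bounded.

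**3.4. Summary of the results.** In § 4 we sharpen the Uniform Scaling Duality. In § 5 we reduce minimization to a game of locating a point from deep cuts. In § 6 we give two strategies for that game, and in § 7 we apply them to compatible functions. The Complexity Theorem is proved in § 8 and the lower bounds in § 9.

> [Level Lemma] **and** [Euclidean locator] $\Longrightarrow$ [bound $(1+\beta)^{2/3}\sqrt\theta$]
>
> [Level Lemma] **and** [volumetric locator] **and** [Rescaling Lemma] $\Longrightarrow$ [bound $\sqrt{(1+\beta)n}$]
>
> [nested smoothing] **and** [resisting oracle] $\Longrightarrow$ [Lower Bound Theorem]

## 4. The Uniform Scaling Duality with constant one

Theorem 6.3 of [8] proves this duality for compatible $\phi$ with the constant $1/(1+\beta)$. The constant $1$ is obtained there for special cones. The general case follows directly from (3.1).

THEOREM 4.1. (Uniform Scaling Duality) *Let $\phi$ be convex. Then $\mu\le0$ if and only if $\operatorname{res}(d)\ge1$ for all $d>0$. The constant $1$ cannot be increased.*

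*Proof.* If $\mu>0$, then $\operatorname{res}(d^*)=0$. Conversely, let $\operatorname{res}(d)<1$, and let $x\in W\cap K$ be nonzero. By (3.1),
$$\langle\nabla\phi(d),x\rangle=\langle\nabla\psi(d),x\rangle-\langle\nabla F(d),x\rangle\ge(1-\operatorname{res}(d))\|x\|_d>0.$$
Hence $t^p\phi(x)\ge\phi(d)+\langle\nabla\phi(d),tx-d\rangle>0$ for large $t$. It follows that $\mu>0$.

For sharpness, take $\phi(x)=x_1$ on $\Re^2_+$ with the logarithmic barrier. Then $\mu=0$ and $\operatorname{res}(1,1)=1$. □

## 5. An accelerated level method

In this section $A$ is a Euclidean affine space, and $U\subset A$ is open and convex with diameter at most $R$. The function $\Phi$ is convex and $C^3$ on $U$, and it has a minimizer $x^*\in U$. We assume
$$|D^3\Phi(x)[h,h,h]|\le r^{-1}\|h\|\,D^2\Phi(x)[h,h],\qquad\sup_U\Phi-\Phi(x^*)\le G_U.\tag{5.1}$$
Here $R\ge2$, $G_U\ge1$, and $r\in(0,1]$. Fix an accuracy $\delta\in(0,1]$ and put
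$$I=\ln\frac{G_UR}{\delta r}\cdot\ln\frac Rr.$$

LEMMA 5.1. *Suppose that the closed ball of radius $8r$ about $y$ lies in $U$. In $O(I)$ Newton iterations we can produce one of the following:*

*(a) a point $w\in U$ with $\Phi(w)\le\Phi(x^*)+\delta$;*

*(b) a point $w\in U$ and a unit vector $g$ parallel to $A$, such that $\langle g,y-u\rangle\ge r/2$ for all $u\in U$ with $\Phi(u)\le\Phi(w)$.*

*Proof.* Let $f_s(x)=s\Phi(x)+\frac12\|x-y\|^2$ and $\zeta=r^4/(32R^2)$. We maintain $s$ and $w$ such that $f_s$ has a minimizer $\hat w\in U$ and $f_s(w)\le f_s(\hat w)+\zeta$. Strong convexity then gives $\|w-\hat w\|\le r^2/(4R)$.

Initially take $s=\zeta/G_U$ and $w=y$. The minimizer exists because $\{f_s\le f_s(y)\}$ lies within distance $\sqrt{2\zeta}$ of $y$. We double $s$ as long as $\|w-y\|<r$ and $s<2R/\delta$.

Consider one doubling. We have $\|\hat w-y\|\le2r$ and $f_{2s}=2f_s-\frac12\|\cdot-y\|^2$. For $x\in U$,
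$$
\begin{aligned}
f_{2s}(x)-f_{2s}(w)&\ge\|x-\hat w\|^2-\tfrac12\|x-y\|^2-2\zeta\\
&=\tfrac12\|x-2\hat w+y\|^2-\|\hat w-y\|^2-2\zeta\ \ge\ \tfrac12\|x-2\hat w+y\|^2-5r^2.
\end{aligned}
$$
Thus $\{f_{2s}\le f_{2s}(w)\}$ lies within distance $8r$ of $y$ and is compact, and the gap at $w$ is at most $5r^2$. Since $D^2f_{2s}[h,h]\ge\|h\|^2$, assumption (5.1) gives the third-derivative hypothesis of Proposition 3.4. So $O(\ln(R/r))$ iterations restore the invariant, and all doublings together cost $O(I)$.

At termination, every $u\in U$ satisfies
$$f_s(u)\ge f_s(\hat w)+\tfrac12\|u-\hat w\|^2\ge f_s(w)+\tfrac12\|u-w\|^2-\zeta-R\|w-\hat w\|.$$
Expanding the squares gives
$$\langle y-w,y-u\rangle\ge s(\Phi(w)-\Phi(u))+\|y-w\|^2-r^2/2.\tag{5.2}$$
If $\|y-w\|\ge r$, then (5.2) gives (b) with $g=(y-w)/\|y-w\|$. Otherwise $s\ge2R/\delta$, and (5.2) with $u=x^*$ gives (a). □

DEFINITION 5.2. *A $(\rho,J)$-locator for $x^*$ is a procedure that displays a point $v\in A$. On receiving a unit vector $g$ parallel to $A$, it displays a new point or halts. The vector is called valid if $\langle g,v-x^*\rangle\ge\rho$. We require that the procedure halt after at most $J$ vectors, use $O(J)$ Newton iterations in total, and never halt if all vectors received were valid.*

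LEMMA 5.3. (Level Lemma) *Let $x_0\in U$ satisfy $\Phi(x_0)-\Phi(x^*)\le\Delta_0$, where $\Delta_0\ge2\delta$. Let a $(\rho,J)$-locator for $x^*$ be given, with $\rho\ge r$, and put $\gamma=r/(2\rho)$. Suppose that the closed ball of radius $8r$ about $(1-\gamma)x+\gamma v$ lies in $U$ whenever $\Phi(x)\le\Phi(x_0)$ and $v$ can be displayed. Then a point of value at most $\Phi(x^*)+2\delta$ can be found in*
$$O\Big(\big(J+\frac\rho r\big)\,I\,\ln^2\frac{\Delta_0}\delta\Big)$$
*Newton iterations.*

*Proof.* For a level $\lambda\in[\Phi(x_0)-\Delta_0,\Phi(x_0)]$, consider the following run.

> **Initialization.** Let $x=x_0$ and restart the locator.
>
> **Iterative Step.** Apply Lemma 5.1 at $y=(1-\gamma)x+\gamma v$. In case (a), return $w$ as the final answer. In case (b), replace $x$ by $w$ if $\Phi(w)\le(1-\gamma)\Phi(x)+\gamma\lambda$, and otherwise send $g$ to the locator.
>
> **Termination.** Stop when the locator halts, or after $\lceil\gamma^{-1}\ln(\Delta_0/\delta)\rceil$ replacements.

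We always have $\Phi(x)\le\Phi(x_0)$, so each step is defined. If all replacements are completed, then $\Phi(x)\le\lambda+\delta$.

Suppose that $\lambda\ge\Phi(x^*)$ and that $g$ is sent. The point $u=(1-\gamma)x+\gamma x^*$ satisfies $\Phi(u)\le(1-\gamma)\Phi(x)+\gamma\lambda<\Phi(w)$. Therefore
$$\gamma\langle g,v-x^*\rangle=\langle g,y-u\rangle\ge r/2,$$
and $g$ is valid. Hence a halt of the locator proves $\lambda<\Phi(x^*)$.

Each run thus either shows $\lambda<\Phi(x^*)$ or finds a point of value at most $\lambda+\delta$. Bisection on $\lambda$ finishes in $O(\ln(\Delta_0/\delta))$ runs. □

## 6. Two locators

LEMMA 6.1. (Euclidean Locator) *If $x^*$ lies in a known closed ball of radius $1/4$, there is a $(\rho,O(1+\rho^{-2}))$-locator that displays only points of that ball.*

*Proof.* This is the perceptron argument. Start at the center, and replace $v$ by the projection of $v-\rho g$ onto the ball. A valid vector reduces $\|v-x^*\|^2$ by at least $\rho^2$. Halt once more than $1/(16\rho^2)$ vectors have been received. □

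For a simplex of diameter of order $m$, the same argument allows $m^2/\rho^2$ vectors. The next lemma reduces this number to its square root. We write $e$ for the vector of ones.

LEMMA 6.2. (Volumetric Locator) *Let $A\subset\Re^m$, and let $x^*\in A$ have nonnegative coordinates with $e^Tx^*\le Sm$. For $\rho\ge2S/\sqrt c$ there is a $(\rho,O(1+Sm/\rho))$-locator whose displayed points have all coordinates in $[-2\rho,\,Sm+2\rho]$.*

*Proof.* Let $H=\{u\in\Re^{2m}:\sum_iu_i=0\}$ and $a=\sqrt c\,\rho\ge2S$. Run the volumetric method in $H$ from the simplex $\{u\in H:u_i\ge-a\text{ for all }i\}$, whose centroid is $0$. The point
$$u^*=\Big(x^*,\ -\frac{e^Tx^*}m\,e\Big)\in H$$
has all coordinates at least $-S$.

Let $\tilde v$ consist of the first $m$ coordinates of the current query point. Let $v$ be its orthogonal projection onto $A$. Choose a unit vector $g\in\Re^m$ by the first applicable rule:

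1. If some $\tilde v_i\le-\rho$, take the negative of the $i$-th unit vector.
2. If some $\tilde v_i\ge Sm+\rho$, take the $i$-th unit vector.
3. If $\|\tilde v-v\|\ge\rho$, take $(\tilde v-v)/\|\tilde v-v\|$.
4. Otherwise display $v$, and take the vector received.

Pass the projection $\bar g$ of $(g,0)$ onto $H$ to the volumetric method. It is nonzero and has norm at most one. Displayed points obey the stated coordinate bounds.

Rules 1–3 give $\langle g,\tilde v-x^*\rangle\ge\rho$. A valid vector under rule 4 does too, because it is orthogonal to $\tilde v-v$.

Suppose that $k$ vectors have been passed and that all received vectors were valid. At $u^*$, each cut has slack at least $\rho$, and each facet of the simplex has slack at least $a-S$. The matrix defining $V_0(0)$ is $a^{-2}\mathrm{Id}_H$. Restoring deleted constraints can only increase the determinant at $u^*$. Using $\ln\det Y\le\operatorname{tr}(Y-\mathrm{Id})$, we obtain
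$$V_k(u^*)-V_0(0)\le\frac12\ln\det\Big(\frac{a^2}{(a-S)^2}\mathrm{Id}_H+\frac{a^2}{\rho^2}\sum_{j\le k}\bar g_j\bar g_j^T\Big)\le\frac{6Sm}a+\frac{ck}2.$$
Here we also used $(1-t)^{-2}-1\le6t$ on $[0,1/2]$. Theorem 3.5 now gives
$$k\le\frac{2C_0}c+\frac{12Sm}{c^{3/2}\rho}.$$
The locator halts as soon as $k$ exceeds this number. □

## 7. Minimization of compatible functions

Let $Q$ be bounded, relatively open, and convex, with a $\nu$-self-concordant barrier $B$ whose minimizer $z$ is given. Let $\Psi$ be $\beta$-compatible with $B$. Assume that for a given $G\ge1$,
$$-G\le\Psi(x)-\Psi(z)\le G\,(1+B(x)-B(z)),\qquad x\in Q.\tag{7.1}$$
Write $\mathcal E(x)=\Psi(x)-\inf_Q\Psi$.

We speak of the *polyhedral case* when $Q$ consists of the points with positive coordinates in an affine space $A\subset\Re^m$, $B(x)=-\sum_i\ln x_i$, $\nu=m$, and $\beta\le m$.

THEOREM 7.1. *There is a deterministic algorithm that generates points $x_k\in Q$ and numbers $\Delta_k\downarrow0$ with $\mathcal E(x_k)\le\Delta_k$. For every $\epsilon\in(0,1)$, it reaches $\Delta_k\le\epsilon$ within*
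$$O\Big(\Gamma\,\ln^4((2+\beta)\nu)\,\ln^2\frac{(2+\beta)\nu G}\epsilon\Big)$$
*Newton iterations. Here $\Gamma=(1+\beta)^{2/3}\sqrt\nu$ in general, and $\Gamma=\sqrt{(1+\beta)m}$ in the polyhedral case.*

**7.1. Proof in the general case.** Let $\Phi_t=t\Psi+B$, with minimizer $x(t)$. Call $x$ *close at $t$* if $\Phi_t(x)-\Phi_t(x(t))\le10^{-4}$. By (7.1), $z$ is close at $t=10^{-4}/G$.

By (B2) and the convexity of $\Psi$,
$$\Phi_t(w)-\Phi_t(x(t))\ge s-\ln(1+s),\qquad s=\|w-x(t)\|_{x(t)}.\tag{7.2}$$
So a close point satisfies $\|x-x(t)\|_{x(t)}\le1/50$. By (B3), $t\,\mathcal E(x(t))\le\nu$ and $B(x(t))-B(x)\le\sqrt\nu/50$. Hence $\mathcal E(x)\le2\nu/t$.

Let $x$ be close at $t$. Put $\sigma=1/(100\sqrt\nu)$ and $t'=(1+\sigma)t$, so that $\Phi_{t'}=(1+\sigma)\Phi_t-\sigma B$. On the ball $\|w-x\|_x\le1/4$, (B2) and (B3) give $\sigma(B(w)-B(x))\le1/200$. On its boundary, (B1) gives $\|w-x(t)\|_{x(t)}\ge1/5$, so (7.2) gives $\Phi_t(w)-\Phi_t(x)\ge0.017$. Thus $\Phi_{t'}>\Phi_{t'}(x)$ on the boundary. By convexity, the ball contains $\{\Phi_{t'}\le\Phi_{t'}(x)\}$. The same identity then gives $\Phi_{t'}(x)-\min\Phi_{t'}\le1$.

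Apply Lemmas 5.3 and 6.1 to $\Phi_{t'}$, starting at $x$, in the norm $\|\cdot\|_x$, with
$$U=\{w:\|w-x\|_x<\tfrac12\},\qquad r=\frac1{64+2\beta},\qquad\rho=r^{1/3},\qquad2\delta=10^{-4}.$$
The function $\Phi_{t'}$ is $\max\{\beta,2\}$-compatible with $B$, so (B1) gives the derivative bound in (5.1). The ball condition of Lemma 5.3 holds because $1/4+8r<1/2$. Since $J+\rho/r=O(r^{-2/3})$, we obtain a point close at $t'$ in $O((1+\beta)^{2/3}I)$ iterations.

We reach $2\nu/t\le\epsilon$ after $O(\sqrt\nu\ln(2\nu G/\epsilon))$ updates. On $U$ we have $B\le B(x)+\sqrt\nu$, so during update $k$ we have $B-B(z)\le k\sqrt\nu$ there. By (7.1) we may take $\ln G_U=O(\ln(2\nu G/\epsilon))$. This gives the stated count. □

**7.2. Proof in the polyhedral case.** Here we do not follow the central path. A single application of the Level Lemma will reduce the bound on the gap by a constant factor.

DEFINITION 7.2. *A pair $(d,\Delta)$, with $d\in Q$ and $\Delta>0$, is well placed if*
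$$\mathcal E(d)\le\Delta,\qquad\sum_i\frac{y_i}{d_i}\le100m\Big(1+\frac{\mathcal E(y)}\Delta\Big)\quad\text{for all }y\in Q.$$

The pair $(z,G)$ is well placed, since $\sum_iy_i/z_i=m$ on $Q$. Given a well placed pair, scale the coordinates so that $d=e$. This preserves compatibility. Define
$$t=\frac{40m}\Delta,\qquad q=16+\lceil3\ln m\rceil,\qquad\pi(s)=-\ln s+(2s)^{-q},\qquad\Phi(x)=t\Psi(x)+\sum_i\pi(x_i).$$
Let $x^*$ be the minimizer of $\Phi$ on $Q$.

LEMMA 7.3. (Rescaling Lemma)

*(i) If $\Phi(x)\le\Phi(e)$, then $e^Tx\le410m$ and $x_i\ge1/3$ for all $i$. Moreover, $\Phi(e)-\Phi(x^*)=O(m)$.*

*(ii) We have $\mathcal E(x^*)\le0.7\Delta$, and $\sum_iy_i/x_i^*\le84m+t\mathcal E(y)$ for all $y\in Q$.*

*Proof.* (i) The inequality $\Phi(x)\le\Phi(e)$ gives
$$t\mathcal E(x)-\sum_i\ln x_i+\sum_i(2x_i)^{-q}\le41m.$$
Since the pair is well placed, $e^Tx\le100m+\frac52t\mathcal E(x)$. From $\ln s\le1+s/5$ we get $\sum_i\ln x_i\le21m+\frac12t\mathcal E(x)$. Therefore
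$$\tfrac12t\mathcal E(x)+\sum_i(2x_i)^{-q}\le62m.\tag{7.3}$$
This implies $e^Tx\le410m$. It also implies $x_i\ge1/3$, because $(3/2)^q\ge62m$. Finally, $\Phi(e)-\Phi(x^*)\le41m+\sum_i\ln x_i^*=O(m)$.

(ii) Put $\xi_i=2q(2x_i^*)^{-q-1}>0$. The optimality of $x^*$ and the convexity of $\Psi$ give, for $y\in Q$,
$$\sum_i\frac{y_i}{x_i^*}+\langle\xi,y-x^*\rangle\le m+t(\mathcal E(y)-\mathcal E(x^*)).\tag{7.4}$$
Taking $y=e$ gives $\langle\xi,e-x^*\rangle\le m+t(\Delta-\mathcal E(x^*))$.

For each $i$ we have $\xi_i(3x_i^*-2)\le1$. This is clear if $x_i^*\le2/3$. Otherwise the left side is at most $3q(3/4)^q\le1$. Summing over $i$,
$$\langle\xi,x^*\rangle\le m+2\langle\xi,e-x^*\rangle\le3m+2t(\Delta-\mathcal E(x^*)).$$
Substitute this in (7.4) and drop $\langle\xi,y\rangle\ge0$. We obtain
$$\sum_i\frac{y_i}{x_i^*}+3t\,\mathcal E(x^*)\le84m+t\,\mathcal E(y).$$
This gives the second claim. Letting $\mathcal E(y)\to0$ gives the first. □

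We now compute $x^*$ approximately by Lemmas 5.3 and 6.2. Start at $e$, use the standard Euclidean norm, and take $S=410$ and
$$U=\{x\in A:\tfrac14<x_i<Sm+1\text{ for all }i\},\qquad r=\frac1{200+4\beta+4q},\qquad\rho=\frac{2S}{\sqrt c}\max\{1,\sqrt{mr}\}.$$
On $U$ we have $\|h\|_x\le4\|h\|$ and $|\pi'''(x_i)|\le4(q+2)\pi''(x_i)$. So the derivative bound in (5.1) holds.

Since $2\rho\gamma=r$, the coordinates of $(1-\gamma)x+\gamma v$ lie between $(1-\gamma)/3-r$ and $Sm+r$. As $\gamma\le r\le1/200$, the ball condition holds. Since $\beta\le m$, we have $1/r=O(m)$, and hence
$$J+\rho/r=O\big(\sqrt{m/r}\big)=O\big(\sqrt{(1+\beta)m\ln(2m)}\big).\tag{7.5}$$

Let $d'\in U$ be the point returned. On $U$, $\Phi$ is strongly convex with modulus $(411m)^{-2}$, so $\|d'-x^*\|\le822m\sqrt\delta$. By (7.3), $|\pi'(x_i^*)|\le3+186qm$. The convexity of $\pi$ gives
$$t\mathcal E(d')\le t\mathcal E(x^*)+2\delta+(3+186qm)\sqrt m\,\|d'-x^*\|.$$
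Take $\delta=(2m)^{-C}$ with a sufficiently large absolute constant $C$. Then $d_i'\ge0.9x_i^*$ for all $i$, and $t\mathcal E(d')\le t\mathcal E(x^*)+2m$. By Lemma 7.3(ii), the pair $(d',\frac34\Delta)$ is well placed.

Thus $O(\ln(2G/\epsilon))$ stages suffice. In the original coordinates, every point of $U$ at stage $k$ is at least $4^{-k}z$ coordinatewise, so $B-B(z)\le2mk$ there. Each penalty term is at most $2^q$ on $U$. By (7.1), we may take $\ln G_U=O(\ln(2mG/\epsilon))$. Also $R=O(m^{3/2})$ and $\Delta_0=O(m)$. By Lemma 5.3 and (7.5), each stage costs
$$O\big(\sqrt{(1+\beta)m}\,\ln^4(2m)\,\ln(2mG/\epsilon)\big)$$
iterations. This completes the proof of Theorem 7.1. □

## 8. The Complexity Theorem

Let $\alpha,\chi\ge1$ be given numbers such that $|\phi|\le\alpha$ on the unit vectors of $W\cap K$, and
$$\chi^{-1}\|h\|\le\|h\|_{x^0}\le\chi\|h\|,\qquad h\in W.$$
The number $\chi$ depends only on the Hessian of $F$ at the starting point.

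THEOREM 8.1. (Complexity Theorem) *Let $\phi$ be $\beta$-compatible with $F$ on $W\cap K^\circ$, let $p\ge1$, and let $\epsilon\in(0,1)$. Put $\Gamma=(1+\beta)^{2/3}\sqrt\theta$. If $K=\Re^n_+$, $F=-\sum_i\ln x_i$, and $\beta\le n$, put instead $\Gamma=\sqrt{(1+\beta)n}$. Define*
$$\mathcal N(\epsilon)=\Gamma\,\ln^4((2+\beta)\theta)\,\Big(p\ln\frac{(2+\beta)\theta\chi\alpha}\epsilon\Big)^2.$$
*There is a deterministic algorithm, not given $\mu$, with the following properties.*

*(I) If $\mu\le0$, it solves $\epsilon$-HP in $O(\mathcal N(\epsilon))$ Newton iterations.*

*(II) If $\mu>0$, it establishes this fact and solves $\epsilon$-SP, $\epsilon$-HSP, and $\epsilon$-ASP in $O(\mathcal N(\epsilon\min\{\mu,1\}))$ Newton iterations.*

*Proof.* Let $\ell(x)=-\langle\nabla F(x^0),x\rangle/\theta$. By (3.1) and (B3), $\ell(x^0)=1$ and
$$\ell(x)/\chi\le\|x\|\le\chi\theta\,\ell(x),\qquad x\in W\cap K.\tag{8.1}$$

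*Phase I.* Apply Theorem 7.1 to $\phi$ on $Q_1=\{x>0:\ell(x)=1\}$, with $B=F$, $z=x^0$, and $G=2\alpha(\chi\theta)^p$. Let $\phi^*=\inf_{Q_1}\phi$.

If $\mu\le0$, then $\phi^*\le0$. By (8.1), $x_k$ solves $\epsilon$-HP once $\Delta_k\le\epsilon\chi^{-p}$. This proves (I).

If $\mu>0$, then $\phi^*\ge\mu\chi^{-p}$. So the test $\phi(x_k)\ge2\Delta_k$ succeeds by the time $\Delta_k\le\mu\chi^{-p}/2$. Whenever it succeeds we have $\phi^*\ge\phi(x_k)/2>0$, and (8.1) gives
$$\mu\ \ge\ \mu_0:=\frac{\phi(x_k)}{2(\chi\theta)^p}\ \ge\ \frac\mu{2(\chi^2\theta)^p}.$$

*Phase II.* Put $b=2\chi\max\{1,(\theta/\mu_0)^{1/p}\}$. By Proposition 3.3 and (8.1), $d^*$ lies in $Q_2=\{x>0:\ell(x)<b\}$. The function $B=F-\ln(b-\ell)$ is a $(\theta+1)$-self-concordant barrier for $Q_2$, with minimizer $z=\theta b\,x^0/(\theta+1)$. The potential $\psi$ is $\max\{\beta,2\}$-compatible with $B$. On $Q_2$,
$$-1\le\langle\nabla F(z),x-z\rangle\le F(x)-F(z)\le B(x)-B(z)+\ln(\theta+1).$$
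So $\psi$ satisfies (7.1) with $G=4\alpha(2\chi\theta b)^p+\theta+1$. Over the orthant, adjoining the coordinate $b-\ell(x)$ puts us in the polyhedral case with $m=n+1$.

Apply Theorem 7.1 to $\psi$. Accuracy $\epsilon$ solves $\epsilon$-SP. By Proposition 3.3, accuracy $\epsilon/p$ solves $\epsilon$-HSP.

For $\epsilon$-ASP, let $d\in Q_2$, and let $h\in W$ have $\|h\|_d=1$ in the norm of $F$. Consider $f(s)=\psi(d+sh)$ for $|s|\le r_0:=1/(2\beta+4)$. By (B1), $|f'''|\le f''/r_0$, so $f''$ varies by a factor of at most $e^2<8$ on this interval. The points $d+sh$ satisfy $\ell\le2b$, and the second derivative of $F$ along them is at most $4$. Therefore
$$r_0^2\min f''\le f(r_0)-2f(0)+f(-r_0)\le G,$$
and $f''\le M:=8G/r_0^2$.

If $\operatorname{res}(d)\ge\epsilon$, choose $h$ with $f'(0)\le-\epsilon$. Then $\psi^*\le f(\epsilon/M)\le\psi(d)-\epsilon^2/(2M)$. So accuracy $\epsilon^2/(3M)$ solves $\epsilon$-ASP.

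The logarithms of $G$ and of the reciprocals of these accuracies are all $O\big(p\ln\frac{(2+\beta)\theta\chi\alpha}{\epsilon\min\{\mu,1\}}\big)$. This proves (II). □

## 9. Lower bounds

A *local algorithm* knows $K$ and $F$ and queries points of $K^\circ$. Each answer depends only on the restriction of $\phi$ to an arbitrarily small neighborhood of the query. It may include all existing derivatives. Computation between queries is unrestricted.

THEOREM 9.1. (Lower Bound Theorem) *There is an absolute constant $C_1$ such that the following holds for $n\ge2$ and $C_1\ln^2n\le\beta\le n$. Let $W=E$, and consider $\beta$-compatible functions $\phi$ of degree one with $|\phi|\le n$ on the unit vectors of $K$.*

*(I) Let $K=\Re^n_+$ with the logarithmic barrier. In the worst case, a deterministic local algorithm needs $\Omega(\sqrt{\beta n}/\ln n)$ queries to solve $\frac1n$-HP on instances with $\mu\le0$. It needs as many to solve any one of $\frac12$-SP, $\frac12$-HSP, and $\frac12$-ASP on instances with $\mu\ge1/n$.*

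*(II) Let $K=\{(\tau,z)\in\Re^{1+n}:\tau\ge\|z\|\}$ with $F=-\ln(\tau^2-\|z\|^2)$, so that $\theta=2$. In the worst case, a deterministic local algorithm needs $\Omega((\beta/\ln^2n)^{2/3})$ queries to solve $\frac1n$-HP on instances with $\mu\le0$.*

On these instances, started at the normalized center of the cone, all logarithms in Theorem 8.1 are $O(\ln n)$. The upper and lower bounds therefore agree up to a power of $\ln n$.

**9.1. A family of compatible functions.** Put $L=\lceil100\ln n\rceil$ and $\eta=640L^2/\beta$. For sufficiently large $C_1$ we have $1/n\le\eta\le1/40$.

Let $f$ be the probability density on $[1-\eta,1+\eta]$ proportional to $(1-(u-1)^2/\eta^2)^L$. Define $s(u)=\int\min\{u,v\}f(v)\,dv$. Then $s''=-f$, $0\le s'\le1$, and
$$\min\{u,1-\eta\}\le s(u)\le\min\{u,1\},\qquad s(u)=1\ \text{ for }u\ge1+\eta.\tag{9.1}$$

Let $\ell$ be a linear form positive on $K\setminus\{0\}$. Let $\mathcal A$ be a fixed set of at most $3n$ linear forms $a$ with $\ell\le a\le2n\ell$ on $K$. Given $1\le N\le n$, forms $a_1,\dots,a_{N+1}\in\mathcal A$, and a real number $\lambda$, define
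$$M_{N+1}=a_{N+1},\qquad b_k=M_{k+1}+7\eta\ell,\qquad M_k=a_k\,s(b_k/a_k)\quad(k\le N),$$
$$T=\sum_{a\in\mathcal A}\frac{a^2}\ell,\qquad\phi=\lambda\ell-M_1+\frac T{12n^4}.\tag{9.2}$$
The last term lies between $0$ and $\ell/n$, and it does not depend on the choice of the $a_k$. The function $\phi$ is homogeneous of degree one and continuous on $K$. By (9.1) and induction,
$$M_k\ge(1-\eta)\min_{j\ge k}a_j,\qquad M_1\le a_k+7N\eta\,\ell\qquad(1\le k\le N+1).\tag{9.3}$$

LEMMA 9.2. *The function $\phi$ in (9.2) is $\beta$-compatible with $F$.*

*Proof.* Put $\kappa=8L/\eta$ and $\omega=\kappa^22^{-L}$. We first show that
$$f\le\kappa,\qquad|f'|\le\kappa f+\omega,\qquad f\le6\kappa\,s'(1-s')+\omega.\tag{9.4}$$
The normalizing constant of $f$ is at most $\sqrt L/\eta$, which gives the first inequality. Where $|u-1|\ge3\eta/4$, both $f$ and $|f'|$ are at most $\omega$. Where $|u-1|\le7\eta/8$, we have $|f'|\le\kappa f$. So if $|u-1|\le3\eta/4$, each of the two intervals of length $1/\kappa$ adjacent to $u$ has mass at least $f(u)/(3\kappa)$. Hence $f\le3\kappa\min\{s',1-s'\}$ there. This proves (9.4).

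Fix $x\in K^\circ$ and $h$ with $\|h\|_x=1$, and let dots denote derivatives along $h$. By (B1), $|\dot\ell/\ell|\le1$ and $|\dot a/a|\le1$ for $a\in\mathcal A$.

Put $u_k=b_k/a_k$. We have $\dot M_k=(s-u_ks')\dot a_k+s'\dot b_k$, with nonnegative coefficients, and the same identity holds without the dots. By induction, each $\dot b_k/b_k$ is a convex combination of $\dot\ell/\ell$ and the ratios $\dot a_j/a_j$.

Call $k$ *active* if $|u_k-1|<\eta$. Since $\dot u_k=u_k(\dot b_k/b_k-\dot a_k/a_k)$, an active $k$ satisfies
$$|\dot u_k|\le4,\qquad|\dot u_k|\le4\xi,\qquad\text{where }\ \xi=\max_{a\in\mathcal A}\Big|\frac{\dot a}a-\frac{\dot\ell}\ell\Big|.$$
Direct differentiation gives
$$\ddot T=2\sum_{a\in\mathcal A}\frac{a^2}\ell\Big(\frac{\dot a}a-\frac{\dot\ell}\ell\Big)^2\ge2\ell\xi^2,\qquad\dddot T=-3\frac{\dot\ell}\ell\,\ddot T.$$
In particular, $a_k\dot u_k^2\le16n\ddot T$ for active $k$.

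Write $f_k=f(u_k)$, $s_k'=s'(u_k)$, and $P_k=\prod_{j<k}s_j'$. From $a_k\ddot u_k=\ddot M_{k+1}-2\dot a_k\dot u_k$ we get $\ddot M_k=-a_kf_k\dot u_k^2+s_k'\ddot M_{k+1}$. Thus
$$-\ddot M_1=\sum_{k\le N}P_ka_kf_k\dot u_k^2\ge0,\tag{9.5}$$
and $\phi$ is convex.

Next,
$$\dot P_k=-\sum_{j<k}f_j\dot u_j\prod_{i<k,\ i\ne j}s_i'.$$
Expanding $\ddot M_{j+1}$ as in (9.5) and exchanging the sums gives $\sum_jP_jf_j\dot u_j\ddot M_{j+1}=\sum_k\dot P_ka_kf_k\dot u_k^2$. Differentiating (9.5), we therefore find
$$-\dddot M_1=\sum_{k\text{ active}}a_k\dot u_k^2\Big(3\dot P_kf_k-3\frac{\dot a_k}{a_k}P_kf_k+P_kf'(u_k)\dot u_k\Big).\tag{9.6}$$

To bound $\dot P_k$, note that
$$P_k\sum_{j<k}(1-s_j')\le P_k\ln(1/P_k)\le LP_k+e^{-L},$$
where the middle term is read as zero if $P_k=0$. By (9.4),
$$|\dot P_k|\le24\kappa P_k\sum_{j<k}(1-s_j')+4N\omega\le24\kappa LP_k+28N\omega.$$
So the parenthesis in (9.6) has absolute value at most $80\kappa L\,P_kf_k+88N\kappa\omega$. Since $80\kappa L=\beta$,
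$$|\dddot M_1|\le\beta(-\ddot M_1)+1408\,n^3\kappa^32^{-L}\,\ddot T\le\beta(-\ddot M_1)+\frac{\ddot T}{12n^4}.$$
The last step uses $\kappa\le8Ln$ and the choice of $L$. Since $|\dddot T|\le3\ddot T$ and $\beta\ge4$, we conclude that $|\dddot\phi|\le\beta\ddot\phi$. □

**9.2. Proof of Theorem 9.1.** Consider an algorithm making fewer than $N$ queries. Treat its output as one more query, and pad the sequence to $x^1,\dots,x^N$. The form $a_{N+1}$ is fixed in advance. We choose $a_k$ after seeing $x^k$, in such a way that all later choices satisfy
$$a_k(x^k)\le3\ell(x^k),\qquad a_j(x^k)\ge a_k(x^k)\quad(j>k).\tag{9.7}$$
Then (9.3) gives $b_k\ge(1-\eta)a_k+7\eta\ell>(1+\eta)a_k$ at $x^k$. By (9.1), $M_k=a_k$ near $x^k$. So the answer at $x^k$ depends only on $a_1,\dots,a_k$, and all answers are consistent with the final function.

*(I)* Let
$$N=\big\lfloor\sqrt{n/(280\eta)}\big\rfloor=\Theta(\sqrt{\beta n}/\ln n),\qquad H=\frac n{2N}.$$
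Then $H\ge60$ and $7N\eta\le H/20$. Take $\ell=e^Tx/n$. Let $\mathcal A$ consist of the forms $\ell+x_i$ and the form $a_{N+1}=H\ell$.

At $x^k$, select a previously unselected index $i_k$ with the smallest coordinate, and put $a_k=\ell+x_{i_k}$. At least $n/2$ indices are available, so this coordinate is at most $2\ell(x^k)$, and (9.7) holds.

Let $\bar x$ have the value $\frac12+H$ at the selected indices and $\frac12$ elsewhere. Then $\ell(\bar x)=1$, and (9.3) gives
$$\phi\ge(\lambda-1.05H)\ell\ \text{ on }K,\qquad\phi(x^k)\ge(\lambda-0.1H)\ell(x^k),\qquad\phi(\bar x)\le\lambda-0.9H.$$
Note also that $\|x\|\le n\ell(x)$ on $K$.

For $\lambda=0.9H$ we have $\mu\le0$, and no query solves $\frac1n$-HP.

For $\lambda=1.1H$ we have $\mu\ge1/n$. Here $X(x)=\phi(x)/\operatorname{gm}(x)$, where gm denotes the geometric mean. Since $\operatorname{gm}\le\ell$ and $\operatorname{gm}(\bar x)\ge1/2$, we get $X(x^k)\ge H$ and $X(\bar x)\le0.4H$. So no query solves $\frac12$-HSP. By Proposition 3.3, none solves $\frac12$-SP.

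Finally, suppose that $\operatorname{res}(d)<1/2$. Then $d_i\partial_i\phi(d)>1/2$ for all $i$, and Euler's equation gives $\phi(d)\le n+\sqrt n/2$. By convexity and the arithmetic-geometric mean inequality,
$$\phi(\bar x)\ge\langle\nabla\phi(d),\bar x\rangle\ge\frac12\sum_i\frac{\bar x_i}{d_i}\ge\frac n2\cdot\frac{\operatorname{gm}(\bar x)}{\operatorname{gm}(d)}.$$
Hence $X(d)/X(\bar x)\le2+n^{-1/2}<2.5$. So $d$ is not a query, and the algorithm does not solve $\frac12$-ASP.

*(II)* Let $N=\lfloor(40\eta)^{-2/3}\rfloor$ and $\ell=\tau$. Let $\mathcal A$ consist of the forms $2\tau\pm z_i$ and the form $a_{N+1}=3\tau$.

At $x^k$, select an unselected index $i_k$ with the largest $|z_i|$. Put $a_k=2\tau+\sigma_kz_{i_k}$, where the sign $\sigma_k$ makes $a_k(x^k)\le2\ell(x^k)$. Again (9.7) holds.

Take $\lambda=2+\frac12N^{-1/2}$, and note that $\eta\le N^{-3/2}/40$. Let $\bar x\in K$ have $\tau=1$, $z_{i_k}=\sigma_kN^{-1/2}$, and all other coordinates zero. By (9.3),
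$$\phi(\bar x)\le-\tfrac12N^{-1/2}+3\eta+\tfrac1n\le0,\qquad\phi(x^k)\ge0.3N^{-1/2}\ell(x^k)>\|x^k\|/n.$$
Here we used $N\le n$ and the fact that $n\ge\beta\ge25600L^2$ is large. Thus $\mu\le0$, and no query solves $\frac1n$-HP.

In each construction, $|\phi|\le n$ on unit vectors follows from (9.2) and (9.3). □

*Remark.* Theorem 9.1 shows that neither exponent in $(1+\beta)^{2/3}\sqrt\theta$ can be lowered in a bound of this product form valid for all cones. It does not determine the joint dependence on $\beta$ and $\theta$ for other individual cones, such as the semidefinite cone. We also leave open the case of randomized algorithms, and whether the second factor $\ln(1/\epsilon)$ in Theorem 8.1 can be removed.
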